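# Testing Whether a Lipschitz Root-Finding Function on the $q$-Cube Is Increasing Takes $2^{\Theta(q)}$ Calls at Small Inverse-Polynomial Tolerance

Claude

*Autonomous unpublished manuscript*

Algorithms for multidimensional stochastic root finding commonly assume that the underlying function is increasing, that is, a monotone operator. We study how many simulation calls are needed to check this assumption. A test is given a 1-Lipschitz function on $[-1,1]^q$, observed with noise of bounded variance. It must distinguish increasing functions from functions at mean distance at least $\epsilon$ from every increasing function. We prove that $2^{\Theta(q)}$ calls are necessary and sufficient when $2^{-q}\le\epsilon\le q^{-C}$, where $C$ is an absolute constant.

The lower bound holds for all adaptive randomized tests, even without noise. It also applies to recognizing contractions. The upper bound comes from a test that samples Jacobians. This test works on every convex body, and its cost is a power of $1/\epsilon$ whose exponent does not depend on the dimension.

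Additional Key Words and Phrases: Stochastic root finding, monotone operators, property testing, query complexity, optimal transport

## 1. INTRODUCTION

Suppose that $g(x)=Ax+b$ is an affine function on $\mathbb R^q$ that can be evaluated without error. It is easy to decide whether $g$ is *increasing*, meaning that

$$[g](x,y):=\langle g(x)-g(y),\,x-y\rangle\ge 0\quad\text{for all }x,y. \tag{1}$$

Indeed, $q+1$ evaluations reveal $A$, and (1) holds exactly when $A+A^T$ has no negative eigenvalue.

For nonlinear $g$, the Jacobian must satisfy this eigenvalue condition everywhere, and no finite experiment can confirm that. One can still ask for a test that detects functions that differ appreciably, on average, from every increasing function. This article concerns the cost of such a test.

### 1.1 Motivation

The stochastic root-finding problem asks for a solution of $g(x)=\gamma$ when $g$ is available only through a simulation. Pasupathy and Schmeiser [2009] build their Bounding RA algorithms on property (1). In their Section 7.4 they ask how a user could tell whether the assumptions behind convergence hold, and they report that no definitive answer is available. For (1) they propose a heuristic, diagnostic (D.2), which samples points uniformly from a region of interest and checks every pair.

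Much better tests seem possible. A function is increasing exactly when it is increasing along every line, and a Jacobian estimate identifies the worst line through a point. One might therefore expect polynomially many Jacobian estimates, perhaps followed by a search along suspicious lines, to expose any substantial violation.

We show that Jacobian estimates at uniformly random points do give a valid test, but that exponentially many are required. No adaptive strategy avoids the exponential cost.

### 1.2 Problem Statement

Let $K\subset\mathbb R^q$ be a compact convex set that contains the unit ball and has diameter at most $R$. Vector norms are Euclidean. For $X$ uniform on $K$, define

$$d(g)=\inf\{\mathrm E|g(X)-h(X)|:\ h\text{ is increasing on }K\}.$$

*Given.* A tolerance $\epsilon\in(0,1)$, a noise level $\sigma\ge0$, and a simulation of an unknown 1-Lipschitz function $g:K\to\mathbb R^q$. A call at $x$ uses fresh randomness and returns $Y(x)$, where $\mathrm EY(x)=g(x)$ and $\mathrm E|Y(x)-g(x)|^2\le\sigma^2$.

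*Find.* A verdict that, with probability at least $2/3$, is "accept" if $g$ is increasing and "reject" if $d(g)\ge\epsilon$.

A procedure that does this is a *test*. It may be randomized and adaptive. Its cost is its worst-case number of calls.

### 1.3 Scope and Main Result

THEOREM 1.1. *There are absolute constants $c,C,q_0>0$ for which the following hold.*

(i) *For every $K$, $\epsilon$, and $\sigma$, there is a test of cost at most $C^q(1+\sigma^2)(R/\epsilon)^7$.*

(ii) *Let $K=[-1,1]^q$ with $q\ge q_0$. At least $2^{cq}$ calls are needed to distinguish, with probability $2/3$, the 1-Lipschitz functions satisfying*
$$[g](x,y)\ge q^{-C}|x-y|^2\quad\text{for all }x,y\in K$$
*from the 1-Lipschitz functions satisfying $d(g)\ge q^{-C}$. This holds even if a call at $x$ returns the exact values of $g$ at all points of $K$ within distance $q^{-C}$ of $x$.*

*Hence, on the cube and for fixed $\sigma$, the optimal cost is $2^{\Theta(q)}$ whenever $2^{-q}\le\epsilon\le q^{-C}$.*

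The theorem concerns property (1) alone. The analysis of Bounding RA also assumes that functions are conservative, and we return to that assumption in Section 5. Parts (i) and (ii) are proved in Sections 3 and 4.

## 2. LITERATURE REVIEW

The relevant literature divides into work on testing shape constraints and work that supplies our tools. We know of no earlier determination of the cost of testing (1).

### 2.1 Testing Shape Constraints

Juditsky and Nemirovski [2002] study nonparametric tests of positivity, monotonicity, and convexity for a noisy real-valued function. In simulation, Jian and Henderson [2020] estimate the posterior probability that a function is convex on a fixed finite design.

Our formulation follows the $L_p$-testing model of Berman et al. [2014]. They show that coordinatewise monotonicity and the Lipschitz property of real-valued functions on grids can be tested at polynomial cost. Milionis and Pires [2026] give an efficient test for a coordinatewise monotonicity property of vector-valued functions. Theorem 1.1 shows that (1) behaves differently.

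For convexity of sets, Rademacher and Vempala [2004] and Blais and Bommireddi [2020] prove exponential lower bounds for particular tests. For convexity of functions, Belovs et al. [2020] prove one for nonadaptive tests on grids in Hamming distance, and Ferreira Pinto et al. [2025] give tests under Gaussian measure. Our lower bound concerns a different property and covers all tests.

### 2.2 Tools

The closest antecedent of our Theorem 3.2 is the truncation theorem of Müller [1999]. It modifies maps whose Jacobians approach a compact convex set in mean so that the Jacobians approach the set uniformly. We need a quantitative statement for increasing maps whose exponents do not depend on $q$.

Our proof combines three known ideas from optimal transport. Density bounds along interpolations go back to McCann [1997]. McCann et al. [2012] parametrize optimal plans by Lipschitz maps, using a device of Minty [1962]. Ghoussoub and Moameni [2013] connect increasing maps with transport problems whose cost is $[g]$.

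The lower bound uses restricted-isometry matrices [Baraniuk et al. 2008], the second-moment argument behind the leftover hash lemma [Impagliazzo et al. 1989], and the usual birthday bound.

## 3. THE JACOBIAN-SAMPLING TEST

For a square matrix $J$, define its *defect* by
$$\nu(J)=\max\{0,\,-\lambda_{\min}((J+J^T)/2)\}.$$
The defect is 1-Lipschitz in the operator norm.

### 3.1 Listing

Set
$$\lambda=\frac{\epsilon}{16R},\qquad k=\Big\lceil\log_2\frac{qR}{\lambda^2}\Big\rceil,\qquad p_0=\frac{\lambda^2}{9k^2\,450^q}.$$
Let $\bar g(x)=\mathrm E\,g((1-\lambda)x+\lambda W)$, where $W$ is uniform on the unit ball. For $x\in K$, this average uses only values of $g$ in $K$.

(1) Draw $n_0=\lceil3/p_0\rceil$ independent uniform points of $K$.

(2) At each point, estimate the Jacobian $D\bar g$ to within $\lambda$ in operator norm, with failure probability at most $1/(10n_0)$.

(3) Reject if some estimate has defect greater than $\lambda$. Otherwise accept.

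### 3.2 Outline of Validity

If $[g](x,y)<0$, then the Jacobian has positive defect somewhere between $x$ and $y$. The danger is that all violating segments might pass through one very small set, which sampling would miss.

Lemma 3.1 limits this concentration for segments joining two sets on each of which the function is already increasing. Theorem 3.2 applies the lemma at successive scales. The losses at different scales add rather than multiply, which keeps the power of $\epsilon$ independent of $q$.

### 3.3 Validity

LEMMA 3.1. *Let $f:\mathbb R^q\to\mathbb R^q$ be continuously differentiable, and let $A,B$ be compact. Suppose that $Df+Df^T$ is positive definite on $A\cup B$. Suppose also that, for some $\kappa>0$, we have $[f](x,x')\ge\kappa|x-x'|^2$ whenever $x,x'$ both lie in $A$ or both lie in $B$. Then there are continuous nonnegative functions $\varphi$ on $A$ and $\psi$ on $B$ such that*
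$$[f](x,y)\ge-\varphi(x)-\psi(y)\qquad(x\in A,\ y\in B)$$
*and*
$$\int_A\varphi+\int_B\psi\le2^q\operatorname{diam}(A\cup B)^2\int_{\operatorname{conv}(A\cup B)}\nu(Df).$$

PROOF. If both sets have volume zero, take large constants. Otherwise, give $A$ and $B$ Lebesgue measure. Adjoin to each an isolated point $*$ whose mass is the volume of the other set. Define the cost to be $[f]$ on $A\times B$ and zero on pairs involving $*$.

We use Kantorovich duality for a continuous cost on compact spaces [Santambrogio 2015, Chapter 1]. It gives a coupling $\Pi$ of the two measures and continuous functions $\varphi_0,\psi_0$ such that the cost plus $\varphi_0(x)+\psi_0(y)$ is nonnegative everywhere and vanishes on the support of $\Pi$.

Put $\varphi=\varphi_0+\psi_0(*)$ and $\psi=\psi_0+\varphi_0(*)$. The constraints involving $*$ show that these functions are nonnegative and satisfy the first assertion. Moreover,
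$$\int_A\varphi+\int_B\psi=-\int_{A\times B}[f]\,d\Pi. \tag{2}$$

Let $\Gamma\subset A\times B$ be the compact set on which $[f]+\varphi_0+\psi_0=0$. For a cyclically indexed family $(x_i,y_i)\in\Gamma$, we have $\sum_i[f](x_i,y_i)\le\sum_i[f](x_i,y_{i+1})$. Equivalently,
$$\sum_i\big(\langle f(x_i),y_i-y_{i+1}\rangle+\langle x_i,f(y_i)-f(y_{i+1})\rangle\big)\ge0. \tag{3}$$

Fix $t\in(0,1)$. To $(x,y)\in\Gamma$ associate $z=(1-t)x+ty$ and $w=(1-t)f(x)+tf(y)$. For two members of $\Gamma$, inequality (3) and the hypothesis give
$$\langle w-w',z-z'\rangle\ge\kappa\big((1-t)^2|x-x'|^2+t^2|y-y'|^2\big).$$
Since $f$ is Lipschitz on bounded sets, $x$ and $y$ are therefore Lipschitz functions of $z$ on the compact set $\Gamma_t$ of attained values. Extend these functions to Lipschitz maps on $\mathbb R^q$.

Almost every $z\in\Gamma_t$ is a density point of $\Gamma_t$ at which both maps are differentiable. Their derivatives $P,Q$ at such a point satisfy $(1-t)P+tQ=I$. Given vectors $e_i$, choose points $z+se_i+o(s)$ in $\Gamma_t$ and apply (3). Subtracting $f(x)$ from each $f(x_i)$ and $x$ from each $x_i$ leaves the sum unchanged. Dividing by $s^2$ and letting $s\to0$ gives
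$$\sum_i\langle e_i,M(e_i-e_{i+1})\rangle\ge0,\qquad M=P^TJQ,\qquad J=Df(x)^T+Df(y).$$
Thus the linear map $M^T$ is cyclically monotone. It is then the gradient of a convex function [Rockafellar 1970, Theorem 24.8], so $M$ is symmetric and positive semidefinite.

Let $a$ be a complex eigenvalue of $P$, with eigenvector $v$. Then $Qv=bv$, where $(1-t)a+tb=1$. The number $v^*Mv=\bar ab\,v^*Jv$ is real and nonnegative, and $\operatorname{Re}(v^*Jv)>0$. Hence $\operatorname{Re}(\bar ab)\ge0$, and
$$1=|(1-t)a+tb|^2\ge(1-t)^2|a|^2+t^2|b|^2.$$
It follows that $|\det P|\le2^q$ if $t\le1/2$, and $|\det Q|\le2^q$ if $t\ge1/2$.

Both marginals of $\Pi$ restricted to $A\times B$ are at most Lebesgue measure. By the area formula, the image of this restriction under $(x,y)\mapsto z$ has density at most $2^q$. Finally,
$$-[f](x,y)\le|x-y|^2\int_0^1\nu\big(Df((1-t)x+ty)\big)\,dt.$$
Integrate against $\Pi$ and use (2). □

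THEOREM 3.2. *Let $f:\mathbb R^q\to\mathbb R^q$ have a Jacobian that is $L$-Lipschitz in operator norm. Let $\lambda>0$, and let $k\ge1$ be an integer with $2^k\lambda\ge LR$. Then there is a compact set $E\subset K$ on which $x\mapsto f(x)+4\lambda x$ is increasing, with*
$$\operatorname{vol}(K\setminus E)\le\frac{33k^2\,450^q}{\lambda}\int_K\nu(Df).$$

PROOF. Put $r_j=2^{j-k}R$ and $\lambda_j=(2+2j/k)\lambda$. We construct compact sets $E_0\supset\cdots\supset E_k$ such that
$$[f](x,y)\ge-\lambda_j|x-y|^2\quad\text{for }x,y\in E_j\text{ with }|x-y|\le r_j. \tag{4}$$
Let $E_0=\{x\in K:\nu(Df(x))\le\lambda\}$. It satisfies (4) because $Lr_0\le\lambda$. Its complement in $K$ has volume at most $\lambda^{-1}\int_K\nu(Df)$.

Given $E_j$, write $r=r_j$. Choose a maximal set of centers in $K$ with mutual distances at least $r/2$. The open balls $U_i$ of radius $r/2$ about these centers cover $K$. By comparing volumes, every ball of radius $7r/2$ contains at most $15^q$ centers.

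For each ordered pair of centers within distance $3r$, apply Lemma 3.1 to $x\mapsto f(x)+(\lambda_j+\lambda/k)x$, with $A=E_j\cap\overline{U_i}$ and $B=E_j\cap\overline{U_{i'}}$. The hypotheses follow from (4) and from $E_j\subset E_0$. Delete the points of $E_j\cap U_i$ at which $\varphi>\lambda r^2/(2k)$, and the points of $E_j\cap U_{i'}$ at which $\psi>\lambda r^2/(2k)$. The remaining set $E_{j+1}$ is compact.

If $x,y\in E_{j+1}$ and $r<|x-y|\le2r$, then one of these pairs of balls contains $x$ and $y$. Therefore
$$[f](x,y)+(\lambda_j+\lambda/k)|x-y|^2\ge-\lambda r^2/k.$$
Together with (4) for shorter pairs, this proves (4) for $j+1$.

For each pair, $A\cup B$ has diameter at most $4r$ and lies within $7r/2$ of the $i$th center. By Markov's inequality, the volume deleted at this scale is at most
$$\frac{2k}{\lambda r^2}\cdot2^q\cdot16r^2\cdot15^{2q}\int_K\nu(Df)=\frac{32k\,450^q}{\lambda}\int_K\nu(Df).$$
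Sum over the $k$ scales and take $E=E_k$. □

PROOF OF THEOREM 1.1(i). Extend $g$ to $\mathbb R^q$ by composing it with the projection onto $K$. Then $\bar g$ is 1-Lipschitz, and $|\bar g-g|\le\lambda R$ on $K$. For $U$ uniform on the unit sphere, the divergence theorem gives
$$D\bar g(x)=\frac{(1-\lambda)q}{\lambda}\,\mathrm E\big[g((1-\lambda)x+\lambda U)\,U^T\big].$$
In particular, $D\bar g$ is $(q/\lambda)$-Lipschitz.

If $g$ is increasing, then $\nu(D\bar g)=0$ on $K$, and the test accepts with probability at least $0.9$.

Next suppose that $\nu(D\bar g)>2\lambda$ on less than a fraction $p_0$ of $K$. Apply Theorem 3.2 to $\bar g(x)+2\lambda x$, whose defect is at most 1 on that fraction and zero elsewhere. We find that $f(x)=\bar g(x)+6\lambda x$ is increasing on a set $E$ that omits at most a fraction $4\lambda$ of $K$.

An increasing function on a subset of $\mathbb R^q$, with values in a compact convex set, extends to an increasing function on $\mathbb R^q$ with values in the same set. This follows from the one-point extension theorem of Debrunner and Flor [1964] and Zorn's lemma. Extend $f|_E$ with values in $\operatorname{conv}f(K)$, which has diameter at most $2R$. Then
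$$d(g)\le\lambda R+6\lambda R+8\lambda R<\epsilon.$$
Consequently, if $d(g)\ge\epsilon$, the defect exceeds $2\lambda$ on a fraction at least $p_0$ of $K$. The test then rejects with probability at least $1-e^{-3}-0.1>2/3$.

To carry out step (2), use the unbiased estimator
$$\frac{(1-\lambda)q}{\lambda}\big(Y((1-\lambda)x+\lambda U)-Y((1-\lambda)x)\big)U^T.$$
Each entry has second moment at most $q^2(1+2\sigma/\lambda)^2$. Entrywise medians of batch means attain accuracy $\lambda/q$, with the required confidence, in $O(q^4(1+\sigma^2)\lambda^{-4}\log(qn_0))$ calls. Multiplying by $n_0$ gives the stated cost. □

## 4. THE EXPONENTIAL LOWER BOUND

### 4.1 Outline of the Construction

Hiding a violation in a small ball is not enough, since that changes $d(g)$ by an exponentially small amount. In our instances, a constant fraction of all points have a violating partner, but partners are exponentially hard to find.

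We first construct an increasing map $G$ on a region with two ends. Most points at either end receive one of exponentially many colors. A left point can be paired with a right point of a prescribed color so that $[G]$ is small on the pair.

We then attach a secret vector to each color at each end. If the two ends use disjoint sets of vectors, the resulting function is increasing. If they use the same set, it is far from increasing. Telling these cases apart requires finding a repeated vector.

Throughout, $\Delta$ denotes the value at $x$ minus the value at $\tilde x$. We fix a small absolute constant $s$, then a constant $\eta$ that is small in terms of $s$, and then let $n$ be large. Constants in $O(\cdot)$ do not depend on $s$, $\eta$, or $n$. A map is *tame* if its supremum norm and Lipschitz constant are bounded by a fixed power of $n$.

### 4.2 An Identity

Regard complex vector spaces as real spaces with inner product $\operatorname{Re}(a^*b)$. For $\zeta\in\mathbb C\setminus\{0\}$ and a complex vector $u$, define
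$$H(\zeta,u)=\big(-|u|^2/\zeta,\ (\bar\zeta/\zeta)\,u\big).$$

LEMMA 4.1. *We have*
$$[H]\big((\zeta,u),(\tilde\zeta,\tilde u)\big)=\operatorname{Re}(\zeta\tilde\zeta)\,\big|u/\zeta-\tilde u/\tilde\zeta\big|^2.$$

PROOF. Write $u=\zeta p$, so that $H=(-\bar\zeta|p|^2,\bar\zeta p)$. The first component contributes
$$\operatorname{Re}(\zeta\tilde\zeta)(|p|^2+|\tilde p|^2)-\operatorname{Re}(\zeta^2)|p|^2-\operatorname{Re}(\tilde\zeta^2)|\tilde p|^2.$$
The second contributes
$$\operatorname{Re}(\zeta^2)|p|^2+\operatorname{Re}(\tilde\zeta^2)|\tilde p|^2-2\operatorname{Re}(\zeta\tilde\zeta)\langle p,\tilde p\rangle.$$
Add the two expressions. □

Thus $H$ is increasing on the sector $|\arg\zeta|\le\pi/4$, and $[H]$ vanishes on pairs that share the value of $u/\zeta$.

### 4.3 Labels, Clusters, and Colors

Let $m=\lceil\eta^{-2}\rceil$, and let $\mathbb B$ be the unit ball of $\mathbb C^m$. We first work on the convex region $\Omega_0$ of points
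$$x=(t,v,w,u),\qquad t\in[-1,1],\quad v,w\in[-1,1]^n,\quad u=(u_1,\dots,u_{2n})\in\mathbb B^{2n}.$$
For $j\le n$, define
$$\zeta_j=2+\eta v_j/2+i(t+\eta w_j),\qquad\zeta_{n+j}=2+iv_j.$$
For $j\le2n$, let $p_j=u_j/\zeta_j$. Any two points of $\Omega_0$ satisfy $\operatorname{Re}(\zeta_j\tilde\zeta_j)\ge2$.

The *left end* is $\mathcal L=\{t\le-1+\eta^2\}$. The *mirror map* changes the signs of $t$ and $w$, and multiplies $u_j$ by $\bar\zeta_j/\zeta_j$ for $j\le n$. It preserves volume, $v$, and $p$.

On $\mathcal L$ we have
$$|\zeta_j|^2=5+2\eta(v_j-w_j)+O(\eta^2),\qquad|\zeta_{n+j}|^2=4+v_j^2. \tag{5}$$
Since $|u_j|$ is usually close to 1, the vector $p$ approximately reveals $v_j-w_j$ and $|v_j|$. Accordingly, let $c_j$ be $(|p_j|^{-2}-5)/(2\eta)$ clipped to $[-2,2]$. Let $a_j>0$ be such that $a_j^2$ equals $|p_{n+j}|^{-2}-4$ clipped to $[\eta^2,1]$. Both $c$ and $a$ are tame functions of $p$.

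For uniform $u_j$, we have $\mathrm E(|u_j|^{-2}-1)^2=2/((m-1)(m-2))=O(\eta^4)$. By (5), a uniform point of $\mathcal L$ therefore satisfies
$$\mathrm E(c_j-v_j+w_j)^2=O(\eta^2),\qquad\mathrm E(a_j-|v_j|)^2\le\mathrm E|a_j^2-v_j^2|=O(\eta^2). \tag{6}$$

By the restricted-isometry theorem [Baraniuk et al. 2008], there is a $k\times n$ matrix $A$, with $sn\le k=O(ns\log(1/s))$, such that
$$\tfrac12|e|\le|Ae|\le2|e|\quad\text{whenever }e\text{ has at most }sn\text{ nonzero entries}. \tag{7}$$
For small $s$ we have $k\le n$. Splitting a vector into sparse blocks shows that $\|A\|\le4s^{-1/2}$.

Let $S:\mathbb R\to\mathbb R$ equal $j$ on $[j,j+1-n^{-2}]$ for each integer $j$, and interpolate linearly in between. Applying $S$ coordinatewise, put
$$\ell(x)=S\big(\xi+s^{-3}(a,Av)\big)\in\mathbb R^{n+k}.$$
By averaging over $\xi\in[0,1]^{n+k}$, we can fix $\xi$ so that $\ell$ is an integer vector on all but a fraction $2/n$ of $\mathcal L$. The *label* of $x$ is $\Lambda(x)=(p,\ell)$. The mirror map preserves it.

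Let $T$ be the set of points of $\mathcal L$ that satisfy the following conditions.

(T1) Both $|c-v+w|$ and $\big(\sum_j(a_j-|v_j|)^2\big)^{1/2}$ are at most $C_1\eta\sqrt n$.

(T2) At most $sn/2$ indices have $|v_j|\le s/4$.

(T3) The vector $\ell$ has integer entries.

By (6), Markov's inequality, and the law of large numbers, a suitable absolute constant $C_1$ makes $T$ occupy at least $99\%$ of $\mathcal L$. Set
$$\rho=s^2\sqrt n,\qquad\iota(x)=(5\ell,\ v/\rho).$$

LEMMA 4.2. *Any two points of $\iota(T)$ are at distance at most 1 or at least 5.*

PROOF. By (T3), we may assume that $\Delta\ell=0$ and $|\Delta v|<5\rho$. Then $|\Delta a|$ and $|A\Delta v|$ are both at most $s^3\sqrt n$.

Write $\Delta v=e+e'$, where $e$ retains exactly the coordinates with $v_j\tilde v_j<0$. On the other coordinates, $|\Delta v_j|=\big||v_j|-|\tilde v_j|\big|$. Hence (T1) gives $|e'|\le2s^3\sqrt n$ for small $\eta$.

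Each nonzero entry of $e$ satisfies $|e_j|\ge|v_j|$. By (T2), the number of these entries is at most
$$sn/2+25\rho^2(4/s)^2=sn/2+400s^2n\le sn.$$
Now (7) yields
$$|\Delta v|\le2|A\Delta v|+(2\|A\|+1)|e'|\le20s^{5/2}\sqrt n\le\rho.\qquad\square$$

Thus $\iota(T)$ splits into finitely many *clusters*, each of diameter at most 1, at mutual distances at least 5. The next lemma shows that the label leaves the cluster highly uncertain. A point $x\in T$ inherits the color of the cluster containing $\iota(x)$.

LEMMA 4.3. *For an absolute constant $c_1\in(0,1/20]$, the clusters can be colored with $N=\lfloor e^{c_1n}\rfloor$ colors so that the following holds. For every permutation $\omega$ of the colors, there are random points $X,X'$, each uniform on $\mathcal L$, such that $\Lambda(X)=\Lambda(X')$ and*
$$\Pr\{X,X'\in T,\ \operatorname{color}(X')=\omega(\operatorname{color}(X))\}\ge0.96.$$

PROOF. Let $X$ be uniform on $\mathcal L$. We first show that every estimator $\hat v$ based on $p$ satisfies
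$$\Pr\{|v-\hat v(p)|\le\rho\}\le e^{-c_0n}, \tag{8}$$
where $c_0>0$ does not depend on the small constants $s$ and $\eta$.

Let $Z$ consist of $t$ and the numbers $|v_j|,|\zeta_j|$ for $j\le n$. Given $(t,v,w)$, the $p_j$ are independent and uniform on balls of radii $1/|\zeta_j|$. So $p$ and $v$ are conditionally independent given $Z$. Also, the coordinates of $v$ are independent given $Z$.

For fixed $t$ and $v_j$, the derivative of $|\zeta_j|^2$ with respect to $w_j$ is $-2\eta(1+O(\eta))$. Given $t$, the density of $(v_j,|\zeta_j|^2)$ is therefore constant on its support up to a factor $1+O(\eta)$.

Suppose that $1/8\le|v_j|\le1/4$ and $|w_j|\le1/4$. These events have probability $1/32$ and are independent over $j$. By (5), the same value of $|\zeta_j|$ is attained at a point $(-v_j,\ w_j-2v_j+O(\eta))$ inside the square. Hence both signs of $v_j$ have conditional probability at least $1/4$ given $Z$.

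By a Chernoff bound, except with exponentially small probability, at least $n/64$ indices have $|v_j|\ge1/8$ and both signs this likely. Given $Z$ and $p$, the estimator misses each such coordinate by at least $1/8$ with probability at least $1/4$, independently. A second Chernoff bound shows that at least $n/512$ coordinates are so missed, except with exponentially small probability. For small $s$, this proves (8).

The first $n$ entries of $\ell$ are determined by $p$. On $T$, the last $k$ entries form an integer vector of norm $O(s^{-7/2}\sqrt n)$. Comparing volumes, the number of possible vectors is at most $(O(s^{-4}))^k$, which is at most $e^{c_0n/2}$ for small $s$.

Let $\mu_i(\Lambda)$ be the conditional probability, given $\Lambda$, that $X\in T$ and $\iota(X)$ lies in cluster $i$. Estimate $v$ by a representative of the most likely cluster. Applying (8) once for each possible value of the last $k$ entries of $\ell$ gives
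$$\mathrm E\sum_i\mu_i(\Lambda)^2\le\mathrm E\max_i\mu_i(\Lambda)\le e^{-c_0n/2}.$$

Take $c_1=\min\{c_0/4,1/20\}$, and color the clusters independently and uniformly. Let $J$ be the color of $X$ if $X\in T$, and an independent uniform color otherwise. Over the random coloring, each probability $\Pr\{J=j\mid\Lambda\}$ has mean $1/N$ and variance at most $\sum_i\mu_i^2/N$. The expected total variation distance between the conditional law of $J$ and the uniform law is therefore at most $(Ne^{-c_0n/2})^{1/2}$.

Fix a coloring for which this distance, averaged over $\Lambda$, is at most $0.01$. Conditionally on $\Lambda$, couple two copies $(X,J)$ and $(X',J')$ so as to maximize the probability that $J'=\omega(J)$. This event has probability at least $0.98$, and each of $X,X'$ lies outside $T$ with probability at most $0.01$. □

### 4.4 The Increasing Background Map

Write $\theta=(1+t)/2$. The next lemma assigns to every point of $\Omega_0$ a left reading $b$ and a right reading $b'$. It also provides an increasing map that controls changes in each reading, except near the opposite end.

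LEMMA 4.4. *There are tame maps $b,b',G$ on $\Omega_0$ with the following properties.*

(i) *For all $x,\tilde x$, we have $[G](x,\tilde x)\ge\beta^2$, where*
$$\beta=\min\{1-\theta,1-\tilde\theta\}\,|\Delta b|+\min\{\theta,\tilde\theta\}\,|\Delta b'|.$$

(ii) *If $x,x'\in T$ have the same label and $\tilde x$ is the mirror image of $x'$, then*
$$|b(x)-\iota(x)|\le1,\qquad|b'(\tilde x)-\iota(x')|\le1,\qquad[G](x,\tilde x)\le0.01.$$

PROOF. Let $L_j$ be the linear part of the affine map $x\mapsto(\zeta_j,u_j)$. Let $\ell''$ denote the last $k$ entries of $\ell$. Define
$$G_1=\sum_{j=1}^{2n}L_j^TH(\zeta_j,u_j)+(0,A^T\ell'',0,0).$$
The function $S$ is nondecreasing and $n^2$-Lipschitz, so Lemma 4.1 gives
$$[G_1]=\sum_j\operatorname{Re}(\zeta_j\tilde\zeta_j)|\Delta p_j|^2+\langle\Delta\ell'',A\Delta v\rangle\ge2|\Delta p|^2+s^3n^{-2}|\Delta\ell''|^2.$$
Thus $[G_1]$ vanishes when the labels agree. Moreover, $|\Delta\ell|^2+|\Delta c|^2$ is at most a fixed power of $n$ times $[G_1]$.

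Next set
$$r=1-t+\eta,\qquad r'=1+t+\eta,\qquad y=\frac{v+w-c}{r},\qquad y'=\frac{v-w-c}{r'},$$
and
$$b=\big(5\ell,\ (c+y)/\rho\big),\qquad b'=\big(5\ell,\ (c+y')/\rho\big).$$
The mirror map exchanges $b$ and $b'$. With $Lx=(-t,v+w)$ and $L'x=(t,v-w)$, define
$$G_2=L^TH(r,v+w-c)+L'^TH(r',v-w-c)+(0,\eta v,0,0).$$
Here $H$ has real arguments, so its second component equals its second argument. Lemma 4.1 gives
$$[G_2]=r\tilde r\,|\Delta y|^2+r'\tilde r'\,|\Delta y'|^2+2\langle\Delta v-\Delta c,\Delta c\rangle+\eta|\Delta v|^2. \tag{9}$$
The last two terms sum to at least $-(2+1/\eta)|\Delta c|^2$.

We have $\min\{1-\theta,1-\tilde\theta\}^2\le r\tilde r/4$ and $\min\{\theta,\tilde\theta\}^2\le r'\tilde r'/4$. Hence
$$\beta^2\le2\big(10|\Delta\ell|+2|\Delta c|/\rho\big)^2+\rho^{-2}\big(r\tilde r\,|\Delta y|^2+r'\tilde r'\,|\Delta y'|^2\big).$$
So $G=\rho^{-2}G_2+n^{C_2}G_1$ satisfies (i) for a suitable constant $C_2$. All these maps are tame.

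On $T$, we have $r=2+O(\eta)$ and $\eta\le r'\le2\eta$. By (T1),
$$|c+y-v|=O(\eta\sqrt n),\qquad|y|+|y'|=O(\sqrt n).$$
The first estimate and the mirror symmetry bound the two distances in (ii) by $O(\eta/s^2)$.

For the pair in (ii), $[G_1]=0$ and $\Delta c=0$, while $r\tilde r$ and $r'\tilde r'$ are both $O(\eta)$. Equation (9) then gives $[G]=O(\eta n)/\rho^2=O(\eta/s^4)$. Choose $\eta$ small enough. □

### 4.5 The Hard Instances

Choose unit vectors $z_1,\dots,z_{2N}\in\mathbb R^n$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, because each pair fails with probability at most $e^{-n/8}$.

Let $\pi,\pi':\{1,\dots,N\}\to\{1,\dots,2N\}$ be injections. Define
$$\phi(e)=\sum_{\text{clusters }\mathcal C}\min\{1,(2-\operatorname{dist}(e,\mathcal C))_+\}\,z_{\pi(\operatorname{color}(\mathcal C))},$$
and define $\phi'$ in the same way from $\pi'$. The supports of the summands are at mutual distances at least 1, so both maps are 1-Lipschitz. On $\Omega=\Omega_0\times[-1,1]^n$, put
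$$\psi(x)=(1-\theta)\,\phi(b(x))-\theta\,\phi'(b'(x)),$$
$$f(x,\alpha)=\big(2G(x)+\tfrac78\,\theta\nabla\theta,\ \ n^2\alpha+n\psi(x)\big).$$
This map is tame, uniformly in $\pi$ and $\pi'$.

LEMMA 4.5. (i) *If $\pi$ and $\pi'$ have disjoint ranges, then $f$ is increasing.*

(ii) *If they have the same range, then there are two random points of $\Omega$ at which $[f]\le-0.1$ with probability at least $0.9$. Each point has density at most $2/\eta^2$ relative to the uniform law.*

PROOF. By definition,
$$[f]=2[G]+\tfrac78(\Delta\theta)^2+|n\Delta\alpha|^2+\langle\Delta\psi,n\Delta\alpha\rangle. \tag{10}$$

For (i), assume without loss of generality that $\theta\le\tilde\theta$. Then
$$\Delta\psi=(\tilde\theta-\theta)\big(\phi(b)+\phi'(\tilde b')\big)+(1-\tilde\theta)\big(\phi(b)-\phi(\tilde b)\big)+\theta\big(\phi'(\tilde b')-\phi'(b')\big).$$
Disjointness of the ranges gives $|\phi(b)+\phi'(\tilde b')|\le\sqrt3$. Therefore
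$$|\Delta\psi|^2\le\big(\sqrt3\,|\Delta\theta|+\beta\big)^2\le\tfrac72(\Delta\theta)^2+7\beta^2.$$
The last two terms of (10) sum to at least $-|\Delta\psi|^2/4$. By Lemma 4.4(i), $[f]\ge2\beta^2-\frac74\beta^2\ge0$.

For (ii), apply Lemma 4.3 with $\omega=(\pi')^{-1}\circ\pi$, and let $\tilde X$ be the mirror image of $X'$. Put $z=z_{\pi(\operatorname{color}(X))}$ if $X\in T$, and $z=0$ otherwise. Draw $\alpha$ uniformly and independently. Let $\tilde\alpha=\alpha+z/n$, reduced modulo 2 in each coordinate. The points $(X,\alpha)$ and $(\tilde X,\tilde\alpha)$ then satisfy the density bound, and a reduction occurs with probability at most $n^{-1/2}$.

Suppose that no reduction occurs and that the event in Lemma 4.3 holds. By Lemma 4.4(ii), $\phi(b(X))=\phi'(b'(\tilde X))=z$. Hence $|\Delta\psi-2z|=O(\eta^2)$ and $n\Delta\alpha=-z$. Equation (10) gives
$$[f]\le0.02+\tfrac78+1-2+O(\eta^2)\le-0.1.\qquad\square$$

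PROOF OF THEOREM 1.1(ii). We transfer the instances to the cube and then show that the two cases are hard to distinguish.

*Transfer to the cube.* Let $\kappa$ be the fraction of $[-1,1]^{2m}$ occupied by $\mathbb B$. It is a positive absolute constant. Divide the coordinates of $[-1,1]^q$ into $3n+1$ coordinates for $(t,v,w,\alpha)$, then $\lceil4n/\kappa\rceil$ blocks of size $2m$, and an unused remainder. Taking $n$ as large as possible gives $n=\Theta(q)$.

For a point $x$ of the cube, let $Px$ be obtained by projecting every block onto $\mathbb B$, and write $x^\perp=x-Px$. Since $P$ is a projection onto a convex set,
$$\langle\Delta x^\perp,\Delta x\rangle\ge|\Delta x^\perp|^2.$$
Let $\delta_j(x)$ be the distance of block $j$ from $\mathbb B$. With $\tau=n^{-2}$, set
$$I(x)=\{j:\delta_j<2\tau\},\qquad\chi(x)=\min\Big\{1,\ \min_j\big(|\delta_j/\tau-2|-1\big)_+\Big\}.$$

For a set $I$ of blocks, let $f_I$ apply $f$ to $(t,v,w,\alpha)$ and the first $2n$ blocks in $I$. Its output is placed in those same coordinates and is zero elsewhere. If $|I|<2n$, let $f_I=0$. Define $F(x)=\chi(x)f_{I(x)}(Px)$.

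We always have $|\Delta\chi|\le|\Delta x^\perp|/\tau$. If $I(x)\ne I(\tilde x)$, we also have $\chi(x)+\chi(\tilde x)\le|\Delta x^\perp|/\tau$. If both sets equal $I$, then
$$[F]=\chi(x)\big([f_I](Px,P\tilde x)+\langle\Delta(f_I\circ P),\Delta x^\perp\rangle\big)+\Delta\chi\,\langle f_I(P\tilde x),\Delta x\rangle.$$
These facts show that $F$ is tame. They also show that, for a fixed power $M$ of $n$, we have $[F]\ge-M|\Delta x^\perp||\Delta x|$ whenever $f$ is increasing. Put
$$g(x)=F(x)+2\lambda_0x+\frac{M^2}{4\lambda_0}\,x^\perp,\qquad\lambda_0=\frac1{200q}.$$
If the ranges of $\pi$ and $\pi'$ are disjoint, then $[g]\ge\lambda_0|\Delta x|^2$.

Now suppose that the ranges are equal, and draw a uniform point of the cube. With probability tending to 1, at least $2n$ blocks lie in $\mathbb B$ and no block has $0<\delta_j<4\tau$. Given this event and the set $I$, the coordinates used by $f_I$ are uniform on $\Omega$ and independent of the other coordinates. Replace them by each of the two points of Lemma 4.5(ii), drawn independently of the original point. Off the event, use the original point twice.

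This produces random points $V,\tilde V$ of the cube, each with density at most $2/\eta^2$. With probability at least $1/2$, they satisfy
$$[g](V,\tilde V)\le-0.1+8q\lambda_0\le-\tfrac1{20}.$$
For any increasing $h$, this event implies
$$\tfrac1{20}\le2\sqrt q\,\big(|g(V)-h(V)|+|g(\tilde V)-h(\tilde V)|\big).$$
Taking expectations gives $d(g)\ge\eta^2/(320\sqrt q)$.

Finally, divide $g$ by a power of $n$ that bounds its Lipschitz constant for all $\pi,\pi'$. The two cases now meet the two descriptions in the theorem.

*Indistinguishability.* Everything in the construction except $\pi$ and $\pi'$ is fixed. Consider a ball of radius $q^{-C}$, with $C$ large. All its points with $\chi>0$ have the same set $I$, and the corresponding readings $b,b'$ vary by less than 1. The values of $g$ on this ball can therefore be computed from one value of $\pi$ and one value of $\pi'$, at arguments determined by the ball.

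Draw $(\pi,\pi')$ uniformly, either from the pairs with disjoint ranges or from the pairs with equal ranges. Suppose that a procedure makes $Q\le\sqrt N/4$ calls. In the first case, each newly requested value is uniform among the values not yet seen. In the second case, until a repetition has occurred, a new request repeats a seen value with probability at most $Q/(N-Q)$. Otherwise it too is uniform among the unseen values, by symmetry.

The two transcripts can thus be coupled so that they differ with probability at most $2Q^2/(N-Q)\le1/6$. A successful procedure needs acceptance probabilities that differ by at least $1/3$. Hence it makes more than $\sqrt N/4\ge2^{cq}$ calls. □

## 5. POSTSCRIPT ON RELATED ASSUMPTIONS AND DIAGNOSTICS

### 5.1 Contractions

Fixed-point iteration relies on a different assumption, which is also exponentially hard to check.

COROLLARY 5.1. *There are absolute constants $c,C'>0$ such that the following holds for large $q$. Among 2-Lipschitz maps from $[-1,1]^q$ to $\mathbb R^q$, at least $2^{cq}$ exact evaluations are needed to distinguish, with probability $2/3$, strict contractions from maps at mean distance at least $q^{-C'}$ from every nonexpansive map.*

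PROOF. For $g$ as in Theorem 1.1(ii), put $\lambda=q^{-C}$ and $\Phi(x)=x-\lambda g(x)$. In the first case of the theorem, $|\Delta\Phi|^2\le(1-\lambda^2)|\Delta x|^2$. For the second case, note that $(x-\Psi(x))/\lambda$ is increasing whenever $\Psi$ is nonexpansive. Hence $\mathrm E|\Phi(X)-\Psi(X)|\ge\lambda\,d(g)\ge\lambda^2$. □

### 5.2 The Pairwise Diagnostic

Diagnostic (D.2) cannot attain the bound in Theorem 1.1(i). On the cube, for $0<a\le1/4$, consider
$$g(x)=\frac x4+\frac{3a}4\sin(x_1/a)\,e_1.$$
This function is 1-Lipschitz. Along each line parallel to $e_1$, its first component decreases on a fixed portion of each period. By scaling, $d(g)$ is at least a constant multiple of $a$.

On the other hand, a violating pair must satisfy $|x-y|<6a$. Two uniform points do so with probability at most $(6a)^q$. Thus, for small $\epsilon$, (D.2) needs at least $(c'/\epsilon)^{q/2}$ points, where $c'>0$ is an absolute constant. At $\epsilon=q^{-C}$, this is $2^{\Omega(q\log q)}$.

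### 5.3 Conservative Functions

Section 5.2 of Pasupathy and Schmeiser [2009] states that a differentiable increasing function is conservative. That statement requires a symmetric Jacobian, as the function $(x_1-x_2,\ x_1+x_2)$ shows. The two assumptions must therefore be treated separately.

Our hard instances are not conservative. The $\alpha$-component of $f$ depends on $x$, whereas its $x$-component does not depend on $\alpha$. Theorem 1.1(ii) consequently gives no lower bound for testing the joint hypothesis that a function is increasing and conservative.

## 6. SUMMARY OF RESULTS AND CONCLUDING REMARKS

(1) Testing whether a 1-Lipschitz function on the $q$-cube is increasing costs $2^{\Theta(q)}$ calls for fixed noise level and $2^{-q}\le\epsilon\le q^{-C}$. Adaptivity, exact values, and derivative information do not remove the exponential cost.

(2) Checking the assumption can be exponentially more expensive than using it. For the increasing functions of Theorem 1.1(ii), the map in the proof of Corollary 5.1, followed by projection onto the cube, is a contraction. If a zero of $g$ lies in the cube, iterating this map locates it to inverse-polynomial accuracy with polynomially many exact evaluations.

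(3) Theorem 3.2 converts a small mean Jacobian defect into a global conclusion, with exponents that do not depend on the dimension. Its factor $450^q$ cannot be replaced by $2^{o(q)}$, since the resulting test would contradict Theorem 1.1(ii).

(4) We have not optimized any constants, and the test is not offered as a practical procedure. The best base of the exponential and the optimal cost at tolerances larger than $q^{-C}$ remain open.

## REFERENCES

BARANIUK, R., DAVENPORT, M., DEVORE, R., AND WAKIN, M. 2008. A simple proof of the restricted isometry property for random matrices. *Constr. Approx. 28*, 253–263.

BELOVS, A., BLAIS, E., AND BOMMIREDDI, A. 2020. Testing convexity of functions over finite domains. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1908.02525.

BERMAN, P., RASKHODNIKOVA, S., AND YAROSLAVTSEV, G. 2014. $L_p$-testing. In *Proceedings of the ACM Symposium on Theory of Computing*, 164–173.

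BLAIS, E. AND BOMMIREDDI, A. 2020. On testing and robust characterizations of convexity. In *Proceedings of APPROX/RANDOM*.

DEBRUNNER, H. AND FLOR, P. 1964. Ein Erweiterungssatz für monotone Mengen. *Arch. Math. 15*, 445–447.

FERREIRA PINTO JR., R., MARCUSSEN, C., MOSSEL, E., AND NADIMPALLI, S. 2025. Learning and testing convex functions. arXiv:2511.11498.

GHOUSSOUB, N. AND MOAMENI, A. 2013. A self-dual polar factorization for vector fields. *Comm. Pure Appl. Math. 66*, 905–933.

IMPAGLIAZZO, R., LEVIN, L. A., AND LUBY, M. 1989. Pseudo-random generation from one-way functions. In *Proceedings of the ACM Symposium on Theory of Computing*, 12–24.

JIAN, N. AND HENDERSON, S. G. 2020. Estimating the probability that a function observed with noise is convex. *INFORMS J. Comput. 32*, 376–389.

JUDITSKY, A. AND NEMIROVSKI, A. 2002. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist. 30*, 498–527.

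MCCANN, R. J. 1997. A convexity principle for interacting gases. *Adv. Math. 128*, 153–179.

MCCANN, R. J., PASS, B., AND WARREN, M. 2012. Rectifiability of optimal transportation plans. *Canad. J. Math. 64*, 924–934.

MILIONIS, J. AND PIRES, W. 2026. On testing the incentive compatibility of single-parameter allocation mechanisms. arXiv:2609.17406.

MINTY, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J. 29*, 341–346.

MÜLLER, S. 1999. A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc. 351*, 4585–4597.

PASUPATHY, R. AND SCHMEISER, B. W. 2009. Retrospective-approximation algorithms for the multidimensional stochastic root-finding problem. *ACM Trans. Model. Comput. Simul. 19*, 2, Article 5.

RADEMACHER, L. AND VEMPALA, S. 2004. Testing geometric convexity. In *Proceedings of FSTTCS*.

ROCKAFELLAR, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

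SANTAMBROGIO, F. 2015. *Optimal Transport for Applied Mathematicians*. Birkhäuser, Cham.
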